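# Self-Optimizing Automata under Conflicting Objectives: ε-Optimality for Two Objectives with Like Symmetric Noises, and Log-Log Periodic Selection in Cyclic Examples with Three

Claude

*Autonomous unpublished manuscript*

## PREFACE

Baba (1983) proposed to choose a parameter for several noisy objectives by a stochastic automaton which is rewarded whenever a measurement exceeds its running mean. His theorem requires one parameter to be the best rewarded at all times. This paper asks what the automaton chooses when the objectives conflict.

Suppose there are two objectives, their noises have the same continuous symmetric shape with full support, and the truncation level of the averages is large. Then the automaton maximizes the sum of the objectives measured in noise units, with an error probability exponentially small in $1/\theta$, where $\theta$ is the step size.

With three objectives there may be no limiting choice. For an explicit open set of problems with small Gaussian noise, the parameter selected by the reward-inaction scheme is asymptotically a periodic function of $\log\log(1/\theta)$, and it runs through all three candidates.

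## INTRODUCTION

Norman (1968) proved that the linear reward-inaction scheme $L_{R-I}$ is ε-optimal for two actions in a stationary environment. Baba and Sawaragi (1975) admitted nonstationary environments in which one action keeps a fixed advantage. Baba (1983) extended this to several teachers and to the class of MGAE schemes. Later work has treated hierarchical automata with a given optimal path (Baba and Mogami 2006). It has also treated two arms with exogenous payoffs, one arm being better on time average (Tarrès and Vandekerkhove 2012). Börgers and Sarin (2000) studied a moving aspiration level for a single payoff.

In the application which closes Baba's paper, each objective is a teacher who compares the present measurement with the mean of the past ones. Baba verifies his hypothesis when all objectives have the same maximizer. Otherwise he says that the scheme finds the parameter which satisfies the hypothesis. However, the automaton moves the running means by its own choices, and such a parameter need not exist. It is therefore natural to ask: *does the automaton settle a conflict by some criterion of its own, and if so, by which?* To my knowledge this question has not been studied.

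Theorem 1 identifies the criterion for two objectives with like symmetric noises, without assuming that any parameter has a persistent advantage. Theorem 2 shows that, for certain problems with three objectives, the limit in the definition of ε-optimality does not exist, and it describes the oscillation.

The reason for the oscillation is as follows. A parameter loses its advantage once the running means have caught up with it. The lead thus passes around a cycle, and the reigns grow geometrically. The probability of a waiting parameter is exponentially small in the time it has been losing, and once it falls well below $\theta$ that parameter is never tried again. The outcome is decided by the number of reigns which fit into $\log(1/\theta)$.

Several ideas come from elsewhere.

- The contrast between two and three objectives has a static counterpart in Tversky's (1969) theorem on the transitivity of additive difference preferences. Lemma 2 rests on the easy half of his two-attribute case.
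- May and Leonard (1975) observed that a heteroclinic cycle must end in extinction in a finite population. Gaunersdorfer and Hofbauer (1995) described time averages near such cycles by best-response motions.
- Following the logarithms of small populations on a logarithmic time scale is a method of population dynamics; see Champagnat, Méléard and Tran (2021).

The identity of the survivor of a stochastic cycle has been studied by Berr et al. (2009), who found a single limiting survivor for neutral cycles, and numerically by Barendregt and Thomas (2021). Laslier and Laslier (2017) found cycling in time for an urn reinforced by comparisons. In Theorem 2, by contrast, nearly every run converges, and it is the limit which cycles with $\theta$.

## BASIC MODEL OF THE SELF-OPTIMIZING AUTOMATON

The parameters are $1,\dots,r$. Parameter $i$ has the vector of objective values $J(i)=(J_1(i),\dots,J_n(i))$. At time $t=0,1,\dots$ the automaton draws $I_t$ from $P(t)=(p_1(t),\dots,p_r(t))$, where $P(0)$ is uniform. It then observes $k(t)=J(I_t)+\xi(t)$.

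The noise vectors are identically distributed, and $\xi(t)$ is independent of the past and of $I_t$. Its components may be dependent. We assume *like symmetric noises*: there are $\sigma_j>0$ such that all the $\xi_j/\sigma_j$ have the same continuous distribution function $F$, which is strictly increasing on the real line and satisfies $F(-x)=1-F(x)$.

Following Baba, we truncate measurements to $[-M,M]$ before averaging them. Let $K(t)$ be the mean of the truncated vectors $k(0),\dots,k(t-1)$, with $K(0)=0$. Let $R_t$ be the fraction of the indices $j$ for which $k_j(t)\ge K_j(t)$. With $e_i$ the unit vectors, the MGAE scheme is

$$P(t+1)=P(t)+\theta\,[\lambda(1-R_t)-\mu R_t]\,(e_{I_t}-P(t)). \tag{1}$$

Here $\lambda,\mu\le0$ are bounded functions of $P(t)$ for which (1) preserves the simplex. As in Baba's proof, $g=-(\lambda+\mu)$ is bounded below by a constant $G>0$. The scheme $L_{R-I}$ is the case $\lambda=0$, $\mu=-1$.

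For a set $A$ of parameters write $p_A=\sum_{i\in A}p_i$.

**DEFINITION 1.** *The selection probability of $i$ is $\pi_i(\theta)=\Pr\{p_i(t)\to1\}$.*

**DEFINITION 2.** *The automaton is ε-optimal for $A$ if $\lim_{\theta\to0}\liminf_{t\to\infty}E\,p_A(t)=1$.*

The expected reward of parameter $i$ against the thresholds $k$ is

$$u_i(k)=\frac1n\sum_{j=1}^nF\Big(\frac{J_j(i)-k_j}{\sigma_j}\Big).$$

Baba's hypothesis is that $u_\alpha(K(t))\ge u_i(K(t))+\delta$ for one $\alpha$, one $\delta>0$, all $i\ne\alpha$, all $t$ and all sample paths. We shall not assume it.

The letters $c,C$ denote positive constants independent of $\theta$. Let $E_t$ be conditional expectation before the draw at time $t$, let $u_i=u_i(K(t))$, and let $\bar u=\sum p_iu_i$. From (1), for every $i$ and every set $B$,

$$E_t\Delta p_i=\theta g\,p_i(u_i-\bar u),\qquad E_t(\Delta p_B)^2\le C\theta^2p_B,\qquad|\Delta p_B|\le C\theta. \tag{2}$$

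Let $\tilde J(i)$ be the expected truncated measurement of parameter $i$. By symmetry and bounded convergence, $\tilde J(i)\to J(i)$ as $M\to\infty$. Put $\tilde J(q)=\sum q_i\tilde J(i)$ and $\bar P(t)=t^{-1}\sum_{s<t}P(s)$. Then

$$K(t)=\tilde J(\bar P(t))+N(t)/t,$$

where $N$ is a martingale with bounded increments. Summing Azuma's inequality over $t$ gives, for each fixed $\varepsilon>0$,

$$\Pr\{|N(t)|>\varepsilon t\text{ for some }t\ge1/\theta\}\le Ce^{-c/\theta}. \tag{3}$$

## ε-OPTIMALITY UNDER TWO CONFLICTING OBJECTIVES

For $n=2$ write $\langle k\rangle=k_1/\sigma_1+k_2/\sigma_2$.

**THEOREM 1.** *Let $n=2$, with like symmetric noises and any number of parameters. Let $A$ be the set of maximizers of $\langle J(i)\rangle$. For every sufficiently large $M$ and every MGAE scheme (1), there are $c,C>0$ such that*

$$\Pr\{p_A(t)\to1\}\ge1-Ce^{-c/\theta}.$$

*In particular, the automaton is ε-optimal for $A$.*

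We need two lemmas. The first holds for any $n$. It is a local form of the exponential supermartingale argument of Norman and Baba.

**LEMMA 1.** *Partition the parameters into $A\neq\emptyset$, $B$ and $O$. Let $\mathcal C$ be a compact convex subset of the simplex which contains $e_\alpha$ for all $\alpha\in A$. Suppose that $u_\alpha(\tilde J(q))>u_i(\tilde J(q))$ for all $q\in\mathcal C$, $\alpha\in A$, $i\in B$. Then there are $\varepsilon,c,C>0$ such that, for any $t_0\ge1/\theta$, the event*

$$\operatorname{dist}(\bar P(t_0),\mathcal C)\le\varepsilon,\qquad p_B(t_0)\le\varepsilon,\qquad\sup_{t\ge t_0}p_O(t)\le\varepsilon,\qquad p_B(t)\not\to0$$

*has probability at most $Ce^{-c/\theta}$.*

*Proof.* Assume the first two conditions. Let $\nu$ be the first $t\ge t_0$ at which $p_B>2\varepsilon$, or $p_O>\varepsilon$, or $|N(t)|>\varepsilon t$.

For $t_0\le t<\nu$, the vector $\bar P(t)$ is a convex combination of points within $C\varepsilon$ of $\mathcal C$. Hence $K(t)$ is within $C\varepsilon$ of $\tilde J(\mathcal C)$. Also $p_A\ge1-3\varepsilon$. For small $\varepsilon$ there is therefore $\delta>0$ with $u_i-\bar u\le-\delta$ for all $i\in B$. By (2), for a small constant $z>0$,

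$$E_t\,e^{z\Delta p_B/\theta}\le1-zG\delta p_B+Cz^2p_B\le1.$$

Thus $e^{zp_B/\theta}$, stopped at $\nu$, is a supermartingale. The probability that $\nu<\infty$ and $p_B(\nu)>2\varepsilon$ is at most $e^{-z\varepsilon/\theta}$. Stopping caused by $N$ is covered by (3).

Finally, $E[p_B(t);\nu>t]\le(1-G\delta\theta)^{t-t_0}$ is summable. Hence $p_B\to0$ almost surely on $\{\nu=\infty\}$. ∎

Number the parameters so that $\langle J(1)\rangle\le\dots\le\langle J(r)\rangle$, and let $A=\{l+1,\dots,r\}$.

**LEMMA 2.** *If $n=2$, $i\le l$ and $\alpha\in A$, then $u_\alpha>u_i$ on the convex hull of $J(i),\dots,J(r)$.*

*Proof.* With $x_j=(J_j(h)-k_j)/\sigma_j$, symmetry gives $2u_h(k)-1=F(x_1)-F(-x_2)$. This has the sign of $x_1+x_2=\langle J(h)\rangle-\langle k\rangle$. On the hull we have $\langle J(i)\rangle\le\langle k\rangle\le\langle J(\alpha)\rangle$, and at least one inequality is strict. Hence $u_i\le\frac12\le u_\alpha$, again with at least one strict inequality. ∎

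*Proof of Theorem 1.* By Lemma 2 and compactness, for large $M$ there is $\delta>0$ such that, for $i\le l$ and $\alpha\in A$,

$$u_\alpha-u_i\ge\delta\quad\text{on a neighborhood of the hull of }\tilde J(i),\dots,\tilde J(r). \tag{4}$$

Fix a horizon $\tau^*$, and stop the process if some $p_i$ falls below $p_*=r^{-1}\exp(-\tau^*\sup g-2)$. By (2), up to time $\tau^*/\theta$ the quantity

$$\log(rp_i(t))-\theta\sum_{s<t}g\,(u_i-\bar u)$$

is a martingale with increments $O(\theta)$, plus a remainder $O(\theta)$. By Azuma's inequality, all these quantities stay in $[-1,1]$ outside an event of probability $Ce^{-c/\theta}$. In that case the level $p_*$ is not reached, and

$$\log\frac{p_i(t)}{p_r(t)}\le2-\theta\sum_{s<t}g\,(u_r-u_i)\qquad(\theta t\le\tau^*). \tag{5}$$

Fix a small $\varepsilon>0$ and exclude also the event in (3). We construct $1=\tau_0<\tau_1<\dots<\tau_l$, independent of $\theta$ and $\tau^*$, such that $p_i(t)\le\varepsilon$ for $\tau_i\le\theta t\le\tau^*$.

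Suppose this has been done for all $h<i$. For $\tau_{i-1}/\varepsilon\le\theta t\le\tau^*$, each coordinate $h<i$ of $\bar P(t)$ is at most $3\varepsilon$. So $K(t)$ lies in the neighborhood in (4). The right side of (5) is then at most $C\tau_{i-1}/\varepsilon-G\delta\theta t$. This is below $\log\varepsilon$ from a suitable $\tau_i$ onward, which completes the induction.

Now take $\tau^*=\tau_l/\varepsilon+1$ and $t_0=\lceil\tau_l/(\varepsilon\theta)\rceil$. Both $P(t_0)$ and $\bar P(t_0)$ give mass at most $3r\varepsilon$ to $B=\{1,\dots,l\}$. Apply Lemma 1 with $O=\emptyset$ and with $\mathcal C$ the face spanned by $A$. ∎

## PERIODIC SELECTION UNDER THREE CONFLICTING OBJECTIVES

Let $n=r=3$, with indices read modulo 3. Define the gaps

$$a_j=J_j(j)-J_j(j-1),\qquad b_j=J_j(j+1)-J_j(j).$$

**DEFINITION 3.** *The problem is cyclic if the following conditions hold: the six gaps are positive; the largest is less than twice the smallest; and the three numbers $a_j-b_j$ are nonzero and not all of one sign.*

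These conditions define a nonempty open set. In a cyclic problem, parameter $i+1$ is better than $i$ on two objectives out of three.

**THEOREM 2.** *Consider a cyclic problem under the scheme $L_{R-I}$. Let $M\ge2\max|J_j(i)|$, and let each noise be Gaussian with mean $0$ and variance $\sigma^2$. For every sufficiently small $\sigma>0$, there are $\omega>0$ and an increasing sequence $(\varphi_m)_{m\in\mathbb Z}$ with $\varphi_{m+3}=\varphi_m+\omega$ such that, for every $\eta>0$,*

$$\inf\{\pi_{m\bmod3}(\theta):\ \varphi_{m-1}+\eta\le\log\log(1/\theta)\le\varphi_m-\eta\}\longrightarrow1\qquad(m\to\infty).$$

*Each difference $\varphi_m-\varphi_{m-1}$ is asymptotic to $\log(1/\sigma)$ as $\sigma\to0$.*

Thus every $\pi_i(\theta)$ has lower limit $0$ and upper limit $1$ as $\theta\to0$. The automaton is not ε-optimal for any proper subset of the parameters.

The proof is long, and we divide it into five lemmas. Put $U_i(q)=3u_i(\tilde J(q))$. On the time scale $\tau=\theta t/3$, define the *mean path* by

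$$X_i'=U_i(q),\qquad Z'=x,\qquad x_i=\frac{e^{X_i}}{\sum_le^{X_l}},\qquad q=\frac Z\tau,\qquad X(0)=Z(0)=0. \tag{6}$$

Call $D_i=\max_lX_l-X_i$ the *deficit* of $i$, so that $e^{-D_i}/3\le x_i\le e^{-D_i}$.

Since $\int_0^se^{\kappa\sqrt v}dv\le2\kappa^{-1}\sqrt s\,e^{\kappa\sqrt s}$, we have

$$\int_0^\tau\frac1s\int_0^se^{\kappa\sqrt v}\,dv\,ds\le\frac4{\kappa^2}e^{\kappa\sqrt\tau}. \tag{7}$$

Picard iteration with the weight $e^{\kappa\sqrt\tau}$ therefore gives a unique solution of (6). The same inequality shows that errors grow only like $e^{\kappa\sqrt\tau}$. This lets us follow the automaton for a time of order $L=\log(1/\theta)$.

**LEMMA 3.** *Fix $\sigma$, $M$ and $0<\beta<1/2$. Let $1\le\tau^*\le L/\beta$. Suppose that, for all $i$ and all $\tau\le\tau'\le\tau^*$,*

$$D_i(\tau)\ge(1-\beta)L\quad\text{implies}\quad D_i(\tau')\ge\beta L. \tag{8}$$

*Then, with probability tending to one as $\theta\to0$, uniformly for $0<\tau=\theta t/3\le\tau^*$,*

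$$P(t)=x(\tau)+o(1),\qquad\bar P(t)=q(\tau)+o(1),\qquad p_i(t)\le C\theta^{-\beta/4}e^{-D_i(\tau)}.$$

*Proof.* By (2),

$$V_i(t)=3p_i(t)\Big/\prod_{s<t}\big(1+\theta(u_i-\bar u)\big)$$

is a nonnegative martingale which starts at 1. Put $\hat X_i(t)=\theta\sum_{s<t}u_i(K(s))$. Then

$$p_i(t)=c_t\,V_i(t)\,e^{\hat X_i(t)}\,(1+O(\theta L)), \tag{9}$$

where $c_t$ does not depend on $i$. With probability tending to one, the following statements hold up to the horizon.

(i) $V_i\le\theta^{-\beta/4}$. This is the maximal inequality.

(ii) $|V_i(t)-1|\le\theta^{\beta/8}$ whenever $p_i(s)\ge\theta^{1-\beta/2}$ for all $s<t$. To see this, stop when $p_i<\theta^{1-\beta/2}$ or $V_i>2$. Each increment has conditional variance at most $C\theta^2/p_i$, so the total variance is at most $CL\theta^{\beta/2}$. Doob's inequality applies.

(iii) $\theta\sum_t|N(t)|/t\le\theta^{1/4}$. The expectation of this sum is $O(\sqrt{\theta L})$.

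Let $\mathcal E(\tau)=\max_i|\hat X_i-X_i|$, with $\hat X$ interpolated linearly. We work up to the first time at which $\mathcal E=1$. Call $i$ *live* at $\tau$ if $D_i<(1-\beta)L$ throughout $[0,\tau]$. By (8), every other parameter has $D_i(\tau)\ge\beta L$. In particular, a parameter with deficit zero is live.

Assume inductively that (ii) applies at time $t$ to all live parameters. By (i), the other parameters contribute a fraction $O(\theta^{3\beta/4})$ to the sum of (9) over $i$. Normalizing (9) gives

$$|P(t)-x(\tau)|\le C\mathcal E(\tau)+C\theta^{\beta/8},\qquad p_i(t)\le C\theta^{-\beta/4}e^{-D_i(\tau)}.$$

It also gives $p_i(t)\ge c\theta^{1-\beta}$ for live $i$, which continues the induction.

The functions $u_i$, $x$ and $q$ are Lipschitz. Using (iii), we obtain

$$\mathcal E(\tau)\le CL\theta^{\beta/8}+C\int_0^\tau\frac1s\int_0^s\mathcal E(v)\,dv\,ds.$$

By (7) with a large constant $\kappa$, it follows that $\mathcal E(\tau)\le CL\theta^{\beta/8}e^{\kappa\sqrt{L/\beta}}=o(1)$. Hence $\mathcal E$ never reaches 1, and the lemma follows. ∎

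We turn to the mean path. Rescale $J,\sigma,M$ together so that the smallest gap is 1. All gaps then lie in $[1,2)$, and $M\ge1+\max|J_j(i)|$.

In Lemmas 4–7, constants depend only on the gaps unless otherwise stated. We shall fix a small $\varepsilon$, then a large $T_0$, and finally take $\sigma$ small. A function of $q$ is *negligible* if it and its first derivatives are $O(e^{-c/\sigma^2})$; here the constants may depend on $\varepsilon$. The sign $\approx$ means equality up to a negligible term.

Let $\Phi$ be the standard normal distribution function, $Q=1-\Phi$, and

$$w_i(q)=a_iq_{i-1}-b_iq_{i+1}.$$

Since $\tilde J\approx J$, we have

$$U_1\approx2-Q\Big(\frac{w_1}\sigma\Big)-Q\Big(\frac{b_3q_3+(a_3+b_3)q_2}\sigma\Big)+Q\Big(\frac{(a_2+b_2)q_3+a_2q_2}\sigma\Big). \tag{10}$$

This formula, and every statement made below for particular indices, also holds after a cyclic shift.

**LEMMA 4.** *For small $\sigma$:*

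*(a) $1\le U_1\le2$, up to negligible terms.*

*(b) For fixed $\delta>0$, we have $U_1\approx2$ where $w_1\ge\delta$, and $U_1\approx1$ where $w_1\le-\delta$.*

*(c) There is $c_0>0$ such that $U_1\le2-c_0$ where $q_3\le c_0\sigma$, and $U_1\ge1+c_0$ where $w_1\ge0$.*

*Proof.* In (10) the third numerator is at least $w_1$, and the second is at least $-w_1$. This gives (a). Both of these numerators are at least $q_2+q_3\ge|w_1|/2$, which gives (b).

If $q_3=0$, the right side of (10) is at most $\sup_{y\ge0}[2Q(y)+\Phi(4y)]<2$. Moreover, it is Lipschitz in $q_3/\sigma$ with an absolute constant. If $w_1\ge0$, it is at least $\frac12+\inf_{y\ge0}[\Phi(y)+Q(4y)]>1$. This proves (c). ∎

Say that parameter $i$ is *established* at time $T$ if $q_i(T)=3/4$ and the *state*

$$y=\Big(q_{i+1},\ \frac{X_i-X_{i+1}}T,\ \frac{X_i-X_{i-1}}T\Big)$$

lies in the box $\mathcal Y=[0,\varepsilon]\times[\frac14,1]^2$.

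**LEMMA 5.** *For small $\varepsilon$ there is $T_0$ such that the following holds for all small $\sigma$. Suppose 1 is established at $T\ge T_0$. Then 2 is established at the first later time $T'$ with $q_2=3/4$, and*

$$T/\varepsilon^2\le T'\le T/\sigma^2.$$

*On $[T,T']$:*

*(a) $D_3\ge T/5$;*

*(b) $X_2-X_1$ never falls more than $T/100$ below an earlier value.*

*Proof.* We work in $[T,T/\sigma^2]$. There negligible terms integrate to $o(T)$ as $\sigma\to0$.

*Step 1: the interval $[T,T/\varepsilon^2]$.* As long as $X_1-X_2$ and $X_1-X_3$ are at least $T/5$, each of $Z_2,Z_3$ gains at most $\varepsilon^{-2}Te^{-T/5}\le\varepsilon T$. Hence $Z_2\le2\varepsilon T$ and $|Z_3-T/4|\le\varepsilon T$. It follows that

$$w_1\ge\varepsilon^2/5,\qquad w_2\ge1/5,\qquad w_3\le-1/5.$$

By Lemma 4(b), $U\approx(2,2,1)$. So both differences remain at least $T/4-o(T)$, and these estimates hold on the whole interval.

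*Step 2: up to the first time $S>T/\varepsilon^2$ with $q_2=\varepsilon$.* As long as $Z_3\le T$, we have $q_3\le\varepsilon^2$, so that $U_2\approx2$ and $U_3\approx1$. Together with Step 1 this gives

$$\tau-2T\le X_2-X_3\le\tau. \tag{11}$$

Hence $Z_3$ gains at most 1, and the bound $Z_3\le T$ persists.

By Lemma 4(a), $X_2-X_1\ge-2T$. For $\tau\ge T/(c_0\sigma)$, Lemma 4(c) gives $(X_2-X_1)'\ge c_0/2$. After a further time $4T/c_0$, therefore, $X_2$ is largest and $x_2\ge1/3$. Consequently $S\le CT/\sigma$.

The time spent in this step with $X_2\ge X_1$ is at most $3Z_2(S)=3\varepsilon S$. Since $T\le\varepsilon^2S$, we obtain

$$-2T\le(X_2-X_1)(S)\le6\varepsilon S,\qquad Z_1(S)=S+O(\varepsilon S).$$

*Step 3: the interval $[S,\min(T',5S)]$.* As long as $Z_3\le2T$, we have $w_1\le-\varepsilon/10$ and $w_2\ge1/5$. So $U_1\approx1$ and $U_2\approx2$. By (11) and Lemma 4(a), $X_2-X_3\ge S-3T$. Thus $Z_3$ gains at most 1, and the bound $Z_3\le2T$ persists.

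It follows that $X_2-X_1=\tau-S+O(\varepsilon S)$, and also that $X_2-X_1\ge\tau-S-3T$. Hence $Z_1$ gains at most $3T+1$, and

$$Z_1=S+O(\varepsilon S),\qquad Z_2=\tau-S+O(\varepsilon S),\qquad T'=4S+O(\varepsilon S).$$

Moreover $\tau w_3=a_3(\tau-S)-b_3S+O(\varepsilon S)$. Outside an interval of length $O(\varepsilon S)$, we therefore have $U_3\approx1$ before the time $(1+b_3/a_3)S$ and $U_3\approx2$ after it.

The new state thus has first coordinate at most $\varepsilon^2$. Its other coordinates are

$$\tfrac14(1+b_3/a_3)+O(\varepsilon)\qquad\text{and}\qquad\tfrac34+O(\varepsilon).$$

Since $\frac12<b_3/a_3<2$, it lies in $\mathcal Y$.

Statement (a) was obtained in each step. Statement (b) follows from Lemma 4(a), because $U_2\approx2$ throughout. ∎

**LEMMA 6.** *Given $\varepsilon$ and $T_0$, for all small $\sigma$ some parameter is established at some time $T\ge T_0$.*

*Proof.* First consider the noiseless system, in which (6) is used with

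$$X_i'=1+\mathbf 1\{W_i>0\},\qquad W_i=a_iZ_{i-1}-b_iZ_{i+1}.$$

The derivative $W_i'$ has the sign of $\ell_i=\log(a_ix_{i-1}/b_ix_{i+1})$, and $\ell_1+\ell_2+\ell_3$ is constant.

A *stage* is a maximal interval on which the signs of $W$ are constant. By Definition 3, the first stage begins with the signs of $W$ equal to those of $\ell$, and they are not all the same. Up to a cyclic shift there are two such types of stage. In each, one $\ell_i$ crosses zero, one recedes from zero, and one is constant.

| type | signs of $W$ | $\ell'$ | crossing index | receding index | constant index |
|---|---|---|---|---|---|
| I | $(+,-,-)$ | $(0,1,-1)$ | 2 | 3 | 1 |
| II | $(+,+,-)$ | $(-1,1,0)$ | 1 | 2 | 3 |

For the receding and constant indices, $|W_i|$ increases. For the crossing index, $|W_i|$ increases until $\ell_i=0$. It then returns to zero in finite time, since otherwise $W_i'$ would tend to a nonzero limit directed toward zero. This zero is simple, and the next stage again begins with the signs of $W$ equal to those of $\ell$.

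Type I is followed by type II, and type II by type I shifted by one. Each index is in turn receding, constant and crossing.

Let $\gamma_\nu$ and $o_\nu$ be the values of $|\ell_i|$ for the crossing index at the start and at the end of stage $\nu$. The stage has length $\gamma_\nu+o_\nu$. Its constant index has $|\ell_i|=\gamma_{\nu+1}$, and its receding index ends with $|\ell_i|=\gamma_{\nu+2}$. Therefore

$$\gamma_{\nu+2}\ge\gamma_\nu+o_\nu. \tag{12}$$

In particular the lengths of the stages are bounded below.

At the end of either stage in the table we have $\ell_2>0>\ell_3$, so $x_1\ge1/5$. The receding index satisfies $|W_i'|\ge x_1(1-e^{-|\ell_i|})$. It therefore ends the stage with $|W_i|\ge c$. Two stages later this $W_i$ must return to zero at speed at most 2, which gives $o_{\nu+2}\ge c/2$. By (12), $\gamma_\nu\ge c\nu$.

Now take a late stage $\nu$ of type II, with endpoints $s_0$ and $S$. Write $\gamma=\gamma_{\nu+1}$. Constancy of $\sum\ell_i$ gives $\gamma_\nu\le\gamma+C$, and then (12) gives $s_0\le C\gamma^2$. During the stage,

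$$x_2\le2e^{-\gamma},\qquad x_3\le2e^{-(\tau-s_0)}.$$

Since $W_1(s_0)\ge c$ and $W_1'\ge-2x_2$, we have $S\ge ce^\gamma$. Hence $s_0=o(S)$ as $\nu\to\infty$. Using $W_1(S)=0$, we find that at time $S$

$$Z_2,\ Z_3,\ X_1-X_2=o(S),\qquad X_2-X_3=S+o(S).$$

In the next stage $X'=(1,2,1)$, so $Z_1=S+o(S)$ and $Z_2=\tau-S+o(S)$. That stage ends at $(1+b_3/a_3+o(1))S$. The one after it has $X'=(1,2,2)$. It is of type II, and so it lasts beyond $5S$.

Hence $q_2$ crosses $3/4$ with positive speed at a time $T=(4+o(1))S$. The state there tends to $(0,\frac14(1+b_3/a_3),\frac34)$. Fix $\nu$ so large that $T>T_0$ and the state is interior to $\mathcal Y$.

Finally let $\sigma\to0$. On $[0,2T]$ the solutions of (6) are equicontinuous, and $q$ stays uniformly away from the boundary of the simplex. By Lemma 4(b), every limit satisfies the noiseless equations wherever $W_i\ne0$. All zeros of the $W_i$ constructed above are simple, including those at time 0. So the limit coincides with the noiseless solution, stage by stage. The crossing of $q_2=3/4$ inside $\mathcal Y$ therefore persists for small $\sigma$. ∎

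Lemmas 5 and 6 yield times $T_m$, for $m\ge m_0$, at which parameter $m\bmod3$ is established. Call $[T_m,T_{m+1}]$ *round $m$*. For $m\ge m_0+2$ put

$$H_m=\max\{D_{m+1}(\tau):T_{m-2}\le\tau\le T_{m+1}\}.$$

Lemma 4(a) gives $D_i(\tau)\le2\tau$. Together with Lemma 5(b), this shows that

$$T_m/4\le H_m\le2T_m. \tag{13}$$

In particular $H_m$ is increasing.

**LEMMA 7.** *For small $\sigma$ there is a sequence $(\varphi_m)$ with $\varphi_{m+3}=\varphi_m+\omega$ such that $\log H_m-\varphi_m\to0$. Moreover,*

$$\varphi_m-\varphi_{m-1}=\log(1/\sigma)+O(\log\log(1/\sigma)).$$

*Proof.* For $y=(z,d,d')\in\mathcal Y$ we define an *ideal round*. It starts at time 1 with

$$Z=(\tfrac34,z,\tfrac14-z),\qquad X=(0,-d,-d'),$$

and it obeys $X'=U(Z/s)$. On the first leg $Z'=e_1$, until the time $\rho$ at which $X_2=X_1$. On the second leg $Z'=e_2$, until $q_2=3/4$. This happens at time $4(\rho-z)$. Let $\Psi(y)$ be the final state. We show that $\Psi$ is a contraction and that the true rounds approach ideal ones.

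*Step 1: the first leg.* Here $q_2=z/s$ and $q_3=(\frac14-z)/s$. So $U_2\approx2$ and $U_3\approx1$, and (10) gives

$$U_2-U_1\approx h(s)=Q\Big(\frac{\kappa_1}{\sigma s}\Big)+Q\Big(\frac{\kappa_2}{\sigma s}\Big)-Q\Big(\frac{\kappa_3}{\sigma s}\Big).$$

The $\kappa_j$ are affine in $z$ and lie in $[\frac15,1]$. At $z=0$ they equal $a_1/4$, $b_3/4$ and $(a_2+b_2)/4$. For small $\varepsilon$, therefore, $\kappa_3$ is the largest. With the increasing function $f(s)=Q(\min(\kappa_1,\kappa_2)/\sigma s)$, we have

$$f\le h\le2f,\qquad|\partial_zh|\le Csf'(s).$$

Let $\Gamma(s,y)=d-\int_1^s(U_2-U_1)$. Since $f\ge Q(1)$ for $s\ge1/\sigma$, the function $\Gamma$ has a zero before $C/\sigma$. At any zero $\rho\le\sigma^{-2}$,

$$\rho f(\rho)\ge\int_1^\rho f\ge\frac1{10}.$$

Consequently

$$\partial_s\Gamma(\rho,y)\le-f(\rho)/2\le-\sigma^2/20,\qquad|\nabla_y\Gamma(\rho,y)|\le C\rho f(\rho).$$

Thus the zero is unique and simple. The implicit function theorem and the Gaussian tail bound give

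$$|\nabla_y\log\rho|\le C,\qquad\frac1{\sigma\log(1/\sigma)}\le\rho\le\frac C\sigma. \tag{14}$$

At the end of the leg,

$$v:=q(\rho)=e_1+\frac{(-\frac14,\,z,\,\frac14-z)}\rho,\qquad\frac{X_2-X_3}\rho\approx1+\frac{d'-d-1}\rho.$$

By (14), both expressions have gradient $O(1/\rho)$ with respect to $y$.

*Step 2: the second leg.* At time $\rho s$ we have $q=e_2+(v-e_2)/s$, for $1\le s\le4(1-v_2)$. The increment of $X_i/\rho$ on this leg is

$$\sum_j\int_1^{4(1-v_2)}\Phi\Big(\frac{J_j(i)-\tilde J_j(q)}\sigma\Big)\,ds.$$

Since $|\tilde J_j(v)-\tilde J_j(e_2)|\ge1/2$, each argument of $\Phi$ is monotone in $s$, with speed at least $1/(32\sigma)$. So the integral of $\sigma^{-1}\Phi'$ along the leg is at most 32. The increment therefore has gradient $O(1)$ in $v$, uniformly in $\sigma$.

Combining the two legs gives $|\nabla\Psi|=O(1/\rho)$. For small $\sigma$, the map $\Psi$ has Lipschitz constant at most $1/2$ on the convex set $\mathcal Y$.

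*Step 3: comparison.* Fix such a $\sigma$; error terms in $T$ may now depend on it. Consider a true round which starts at a large time $T$ in state $y$. Divide time, $Z$ and $X-X_1(T)$ by $T$. By Lemma 5(a), $x_3\le e^{-T/5}$.

While the rescaled difference $X_1-X_2$ exceeds $T^{-1/2}$, we have $Z'=e_1+O(e^{-\sqrt T})$. The path then follows the first leg with error $O(e^{-\sqrt T})$. The zero of $\Gamma$ is unique and simple, and $\mathcal Y$ is compact. So this lasts until $\rho+O(T^{-1/2})$, uniformly in $y$.

At time $\rho$ on the ideal leg, $U_2-U_1\ge\sigma^2/20$. The function $U$ has Lipschitz constant $O(1/\sigma)$, and $q$ has bounded speed. Hence $U_2-U_1\ge\sigma^2/40$ on the true path within time $c\sigma^3$ of $\rho$. Thus $X_2-X_1$ passes $T^{-1/2}$ after a further time $O(T^{-1/2})$, and goes on to reach $c\sigma^5$.

Since $U_2\approx2$ throughout the round, Lemma 4(a) allows only a negligible decrease afterward. So $Z'=e_2+O(e^{-\sqrt T})$ for the rest of the round. The whole rescaled round, including its duration, is therefore within $O(T^{-1/2})$ of the ideal one.

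*Step 4: convergence.* Let $y_m$ be the state at $T_m$. Rounds $m$ and $m+3$ use the same map $\Psi$, so

$$|y_{m+4}-y_{m+1}|\le\tfrac12|y_{m+3}-y_m|+O(T_m^{-1/2}).$$

The times $T_m$ grow at least geometrically. Hence $y_m$ converges at a geometric rate along each residue class modulo 3, and so does $\log(T_{m+1}/T_m)$.

Let $\omega$ be the sum of the three limits of $\log(T_{m+1}/T_m)$. The errors are summable, so $\log T_m-m\omega/3$ converges along each class. The rescaled rounds converge uniformly, so $H_m/T_m$ also converges along each class. This defines $\varphi_m$. The estimate for $\varphi_m-\varphi_{m-1}$ follows from (13) and (14). ∎

*Proof of Theorem 2.* Fix a small $\sigma$ and $\eta>0$. Let $\log L\in[\varphi_{m-1}+\eta,\varphi_m-\eta]$, and relabel so that $m\equiv1$. By Lemma 7 there is a fixed $\beta\in(0,\sigma^4/4]$ such that, for large $m$,

$$H_{m-1}<(1-\beta)L,\qquad H_m\ge(1+\beta)L.$$

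By (13) and Lemma 5,

$$5\beta L\le T_{m-1}\le4L,\qquad T_{m+1}\le L/\beta.$$

Let $\tau_1\in[T_{m-2},T_{m+1}]$ be a time at which $D_2=H_m$, and put $\tau^*=\max(\tau_1,T_m)$. If $\tau_1>T_m$, then $X_1-X_2=H_m$ at $\tau_1$. In either case, Lemma 5 gives

$$X_1-X_2\ge T_m/5\quad\text{and}\quad X_1-X_3\ge T_m/5\qquad\text{on }[T_m,\tau^*]. \tag{15}$$

We check (8) for each parameter.

- The deficit of 1 is at most $H_{m-1}$ before $T_m$, and zero on $[T_m,\tau^*]$. It never reaches $(1-\beta)L$.
- The deficit of 2 is at most $H_{m-3}$ before $T_{m-2}$. In round $m-2$ it equals $(X_3-X_2)^+$, which can fall by at most $T_{m-2}/100\le L/25$, by Lemma 5(b). From $T_{m-1}$ to $\tau^*$ it is at least $T_{m-1}/5\ge\beta L$, by Lemma 5(a) and (15).
- The deficit of 3 is at most $H_{m-2}$ before $T_{m-1}$. In round $m-1$ it can likewise fall by at most $L/25$. On $[T_m,\tau^*]$ it is at least $\beta L$, by (15).

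Thus Lemma 3 applies. At $t_1=\lfloor3\tau_1/\theta\rfloor$ it gives $p_2(t_1)\le\theta^{1+\beta/2}$ with probability tending to one.

We next show that parameter 2 is then lost. Let $u_*>0$ be the minimum of the functions $u_i$ on $[-M,M]^3$. Let $\nu$ be the first $t\ge t_1$ with $I_t=2$. For $t_1\le t<\nu$ we have $p_2(t+1)=(1-\theta R_t)p_2(t)$, and always $E_tR_t\ge u_*$. Conditionally on the history at $t_1$, therefore,

$$\Pr\{\nu<\infty\}=\sum_{t\ge t_1}E[p_2(t);\nu\ge t]\le\frac{p_2(t_1)}{\theta u_*}\le\frac{\theta^{\beta/2}}{u_*}.$$

On $\{\nu=\infty\}$ the sequence $p_2(t)$ is nonincreasing and almost surely summable, so it tends to zero.

It remains to compare parameters 1 and 3. The set

$$\mathcal C=\{q:q_1\ge3/4,\ w_1(q)\ge0\}$$

is compact and convex, and it contains $e_1$ and $q(T_m)$. On it $w_3\le-1/4$. By Lemma 4, $U_3\approx1$ and $U_1\ge1+c_0$ there.

By (15) and Lemma 3, at $t_0=\lfloor3\tau^*/\theta\rfloor$ we have $p_3(t_0)=o(1)$ and $\operatorname{dist}(\bar P(t_0),\mathcal C)=o(1)$, with probability tending to one. Apply Lemma 1 with $A=\{1\}$, $B=\{3\}$ and $O=\{2\}$. It shows that $p_3(t)\to0$ with probability tending to one. Hence $\pi_1(\theta)\to1$. All estimates are uniform over the stated range of $\theta$. ∎

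## APPLICATION TO TWO MULTI-OBJECTIVE PROBLEMS

**Two objectives.** Take standard Gaussian noises, a large $M$, and

$$J(1)=(10,-7),\qquad J(2)=(1,1),\qquad J(3)=(-11,-6).$$

Early in the run the thresholds are near the centroid $(0,-4)$. There $u_1$ is about $0.50$ and $u_2$ is about $0.92$. Near $J(1)$, on the other hand, parameter 1 is the best rewarded. So Baba's hypothesis holds for no parameter. Nevertheless, Theorem 1 shows that parameter 1, which has the largest sum, is selected with probability at least $1-Ce^{-c/\theta}$.

**Three objectives.** Take

$$J(1)=(3,0,5),\qquad J(2)=(5,2,0),\qquad J(3)=(0,5,2).$$

Here $a=(3,2,2)$ and $b=(2,3,3)$, so the problem is cyclic. Parameter 1 has the largest sum. Yet with small Gaussian noise and $M\ge10$, each of the three parameters is selected by $L_{R-I}$ with probability tending to one along a suitable sequence of step sizes.

*Remarks.*

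(a) In the second example, large noise restores convergence. For $i=2,3$, on the hull of the three vectors,

$$u_1-u_i=\frac1{3\sigma\sqrt{2\pi}}+O(\sigma^{-3}).$$

The proof of Theorem 1 used $n=2$ only through Lemma 2. So for large $\sigma$, and then large $M$, parameter 1 is selected with exponentially small error. Making the measurements sufficiently accurate destroys this property.

(b) Adjoining objectives which do not depend on the parameter adds the same constant to every $U_i=nu_i$. On the time scale $\tau=\theta t/n$ the proof is unchanged. Examples as in Theorem 2 therefore exist for every $n\ge3$.

## CONCLUSION

We have studied the parameter chosen by Baba's self-optimizing automaton when no parameter is best at all times. For two objectives with like symmetric noises and a large truncation level, every scheme (1) is ε-optimal for the sum of the objectives in noise units. For cyclic problems with three objectives and small Gaussian noise, the choice made by $L_{R-I}$ is asymptotically periodic in $\log\log(1/\theta)$. In these problems no criterion for preferring some parameters to others describes the automaton as $\theta\to0$.

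The results are asymptotic, and we have not computed how small $\sigma$ must be. We have also not determined the selection probabilities at the switching points $\varphi_m$, or the behavior for two objectives whose noises have different shapes.
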